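\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Sign}{Sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\tr}{tr}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{From Two Arguments to One: A Linear Equation Governs\\ the Smoothened Spectral Flow of Muon}
\author{Claude}
\date{Autonomous unpublished manuscript}

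\begin{document}
\maketitle

\begin{abstract}
Gradient noise changes the order in which Muon learns features. Jacobs and Burkholz explain this for two-layer linear networks with their smoothened spectral flow theorem: under strong noise the expected update is proportional to the residual, the singular values follow $\tanh^2$ curves, and the loss reaches zero in finite time. Their proof finds the curves by separation of variables and then bounds the loss by a second argument, based on monotonicity and a nonlinear Gr\"onwall inequality. Are two arguments needed? We show that one is enough. The inverse square root of each relative residual satisfies the linear equation $y''=\lambda y/4$. Its solution gives the $\tanh^2$ curve, and its tangent line at zero gives the loss bound. The proof is self-contained and recovers the whole theorem with the original constants. Because it does not need the singular values to increase, the loss bound extends to low-rank targets and to all positive aligned, balanced initializations. In this generality the convergence time stated by Jacobs and Burkholz is sharp.
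\end{abstract}

\section{Introduction}

A linear network trained by gradient flow from small initialization learns the strong singular directions of its target before the weak ones \citep{saxe2014}. Muon \citep{jordan2024} replaces the gradient by its matrix sign, and with full batches this ordering is lost \citep{dragutinovic2026}. \citet{jacobs2026} showed that gradient noise brings it back. Averaging the sign over the noise gives a nearly linear function, so the size of the gradient matters again.

Their main result, the smoothened spectral flow theorem \citep[Theorem~4.2]{jacobs2026}, makes four assertions. The expected drift is an error function. For large noise and after a change of clock, each singular value obeys $\theta'=\sqrt{\theta}\,(\lambda-\theta)$, where $\lambda$ is its target. This equation has a $\tanh^2$ solution. Finally, the loss vanishes by an explicit time on the original clock.

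The first two assertions amount to computing the drift. The last two require an analysis of the dynamics, and the original proof uses a different argument for each. In this work we obtain both from the function
\[
y(t)=\sqrt{\frac{\lambda-\theta_0}{\lambda-\theta_t}},\qquad\text{which satisfies}\qquad y''=\frac{\lambda}{4}\,y .
\]
For $0<\theta_0<\lambda$ the solution is a hyperbolic cosine, and this is the $\tanh^2$ law. In all cases $y$ is convex, so it lies above its tangent line at zero. Reading that inequality on the original clock gives the loss bound. Table~\ref{tab:compare} compares the two proofs.

\begin{table}[ht]
\centering
\caption{What each proof uses for the four assertions.}\label{tab:compare}
\smallskip
\begin{tabular}{lp{6.1cm}p{4.3cm}}
\toprule
Assertion & \citet{jacobs2026} & This paper\\
\midrule
Drift & decoupling, Gaussian integral & the same\\
Leading order & Taylor expansion, remainder estimate & bounds on the same integrand\\
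Trajectory & square-root substitution, separation of variables, $\artanh$ integral, inversion & $y''=\lambda y/4$\\
Loss bound & increasing singular values, dissipation inequality, nonlinear Gr\"onwall argument & tangent line of the same $y$, one integration\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{One argument for the trajectory and the loss.}
We prove all four assertions (Theorem~\ref{thm:main}). The only differential equation we solve is linear with constant coefficients, and we never differentiate the loss.

\item \textbf{Low-rank targets and sharpness.}
The original proof of the loss bound needs every singular value to start below its target, which excludes low-rank targets. Ours has no such condition, and the resulting bound is attained (Example~\ref{ex:sharp}).

\item \textbf{Finite noise.}
The same argument applies to the error-function flow itself. This flow converges in finite time at every noise level $\sigma>0$ and stays within $O(\sigma^{-2})$ of the leading-order trajectory (Corollary~\ref{cor:finite}).
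\end{itemize}

\section{Related Work}

\paragraph{Muon and sequential feature learning.}
The reduction of an aligned, balanced linear network to scalar modes is due to \citet{saxe2014}. For deterministic spectral descent, the growth of these modes is analyzed by \citet{dragutinovic2026}, \citet{kang2026} and \citet{sabanayagam2026}. The closest work is \citet{jacobs2026}, which contains the only earlier proof of the theorem that we know of. The model, the statement and the change of clock are theirs. So is the observation that loss-proportional noise bounds the signal-to-noise ratio uniformly. Our computation of the drift follows theirs, and our contribution is the analysis that comes after it.

\paragraph{Stochasticity and sign updates.}
The error-function drift and its linear regime appear for signSGD in \citet{compagnoni2024}. An effective learning rate proportional to the inverse square root of the risk appears in \citet{xiao2024}. The mean of the matrix sign under dense Gaussian noise is studied by \citet{xie2026} and \citet{chen2026}, who differentiate the Gaussian density. We borrow this device in Remark~\ref{rem:dense}, which is not part of the proof.

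\paragraph{Riccati equations and finite-time convergence.}
Turning a Riccati equation into a linear second-order equation through a logarithmic derivative is classical \citep{reid1972}, and our function $y$ is an instance of it. Riccati equations also underlie exact solutions for gradient flow in linear networks \citep{fukumizu1998,braun2022}. Finite-time convergence is usually proved with a Lyapunov inequality \citep{bhat2000,cortes2006}, as it is by Jacobs and Burkholz. Our route is closer to \citet{murray2019}, who treat normalized gradient flow as gradient flow on another clock. We add the observation that, for the smoothened spectral flow, the linearizing function controls the clock as well as the trajectory.

\section{Preliminaries}\label{sec:prelim}

We work in the setting of \citet[Section~3 and Appendix~C]{jacobs2026}.

\paragraph{Matrix factorization.}
The data $X,Y\in\R^{d\times n}$ are whitened, $XX^\top/n=I_d$, and realizable, $Y=C_{yx}X$ with $C_{yx}=YX^\top/n$. Fix a singular value decomposition $C_{yx}=P\diag(\lambda_i)Q^\top$, so that $\lambda_i\ge0$. For $U,V\in\R^{d\times d}$ the loss is
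\[
\cL=\tfrac1{2n}\|UVX-Y\|_{\mathrm F}^2=\tfrac12\|UV-C_{yx}\|_{\mathrm F}^2 .
\]
The factors are \emph{aligned and balanced} if
\begin{equation}\label{eq:aligned}
U=PD,\qquad V=DQ^\top,\qquad D=\diag(r_i).
\end{equation}
Then $UV$ has singular values $\theta_i=r_i^2$, and $\cL=\frac12\sum_i(\lambda_i-\theta_i)^2$. Training starts at such a pair, with $r_i=\sqrt{\theta_{i,0}}$ and with $\theta_0$ in the open set
\[
\Omega=\{\theta\in(0,\infty)^d:\ \cL>0\}.
\]
Remark~\ref{rem:degenerate} deals with the degenerate starting points outside $\Omega$.

\paragraph{Batch noise.}
The noise is diagonal in the singular basis, isotropic, and shared by the two layers. The end-to-end gradient is estimated by
\[
g=UV-C_{yx}-P\diag(\xi_i)Q^\top,\qquad \xi\sim N(0,\sigma^2\cL I_d),\quad\sigma>0 .
\]
The sign in front of the noise is immaterial, by symmetry.

\paragraph{Steepest descent.}
Muon without momentum applies the following map to the gradient of each layer.

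\begin{definition}[Matrix sign operator]
If $G=A\diag(s_i)B^\top$ is a singular value decomposition, then $\Sign(G)=A\diag(\mathbf 1_{\{s_i>0\}})B^\top$.
\end{definition}

This map commutes with multiplication by orthogonal matrices on either side, and on diagonal matrices it is the entrywise sign. One step with learning rate $\eta$ is
\[
U\leftarrow U-\eta\Sign(gV^\top),\qquad V\leftarrow V-\eta\Sign(U^\top g).
\]
The \emph{expected flow} is the differential equation, in a time $\tau$, whose velocity is the mean step divided by $2\eta$. The factor $2$ matches the unit of time of Jacobs and Burkholz. At $\cL=0$ both the gradient and the noise vanish, and all flows are held at rest from then on.

\section{Spectral Dynamics}

We first state the theorem and discuss its loss bound. We then turn to finite noise and to heavy tails. Throughout,
\[
\kappa=\sqrt{\frac{2}{\pi\sigma^2}},\qquad m=\min_i\sqrt{\theta_{i,0}},\qquad C=m\kappa,\qquad T=\frac{2\sqrt{\cL_0}}{C}.
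\]

\paragraph{Large-noise dynamics.}
The following is Theorem~4.2 of \citet{jacobs2026}, with an explicit error factor in (ii) and an additional inequality in (iv).

\begin{theorem}[Smoothened spectral flow]\label{thm:main}
In the setting of Section~\ref{sec:prelim}, the following hold.
\begin{enumerate}
\item[(i)] The factors remain aligned and balanced, and the expected flow is
\begin{equation}\label{eq:erf}
\frac{d\theta_i}{d\tau}=\sqrt{\theta_i}\;\E\big[\Sign(\lambda_i-\theta_i+\xi_i)\big]
=\sqrt{\theta_i}\,\erf\!\left(\frac{\lambda_i-\theta_i}{\sqrt{2\sigma^2\cL_\tau}}\right).
\end{equation}
\item[(ii)] On the clock $t(\tau)=\kappa\int_0^\tau\cL_s^{-1/2}\,ds$, this reads $d\theta_i/dt=w_i\sqrt{\theta_i}\,(\lambda_i-\theta_i)$, where $e^{-1/\sigma^2}\le w_i\le1$ at all times. Hence, with a uniform relative error of at most $\sigma^{-2}$ in the velocity, the leading-order flow is
\begin{equation}\label{eq:lead}
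\frac{d\theta_i}{dt}=\sqrt{\theta_i}\,(\lambda_i-\theta_i),\qquad \frac{dt}{d\tau}=\frac{\kappa}{\sqrt{\cL}} .
\end{equation}
\item[(iii)] Along (\ref{eq:lead}), each mode with $0<\theta_{i,0}<\lambda_i$ is given by
\[
\theta_{i,t}=\lambda_i\tanh^2\!\left(\frac{\sqrt{\lambda_i}}{2}\,t+\artanh\sqrt{\frac{\theta_{i,0}}{\lambda_i}}\right).
\]
\item[(iv)] Along (\ref{eq:lead}), for every $\theta_0\in\Omega$,
\[
\cL_\tau\le\cL_0\Big(1-\frac{\tau}{T}\Big)_+^4\le\Big(\sqrt{\cL_0}-\frac C2\,\tau\Big)_+^2 .
\]
In particular, the loss is zero from time $T=2\sqrt{\cL_0}/C$ on.
\end{enumerate}
\end{theorem}

\noindent\textit{Proof sketch. Parts (i) and (ii) are read off from one Gaussian integral. For each mode, $y=\exp(\frac12\int_0^t\sqrt{\theta})$ satisfies $y''=\lambda y/4$ and $\lambda-\theta_t=(\lambda-\theta_0)/y^2$. Solving for $y$ gives (iii). Convexity gives $y\ge1+mt/2$, which becomes (iv) on the clock $\tau$. Appendix~\ref{app:main} contains the complete proof.} $\square$

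\medskip
Part (iv) allows modes that start above their targets. Such modes are always present when the target has low rank, as in the rank-$5$, dimension-$10$ experiment of \citet[Appendix~F]{jacobs2026}. They also determine the worst case.

\begin{example}[Sharpness]\label{ex:sharp}
Let $d=1$ and $\lambda=0$. Then (\ref{eq:lead}) reads $d\theta/d\tau=-\kappa\sqrt{2\theta}$, and $T=\sqrt{2\theta_0}/\kappa$. Thus $\theta_\tau=\theta_0(1-\tau/T)_+^2$ and $\cL_\tau=\cL_0(1-\tau/T)_+^4$, so the first bound in (iv) is attained at all times. Here $d\cL/d\tau=-2C(1-\tau/T)\sqrt{\cL}$. The inequality $d\cL/d\tau\le-C\sqrt{\cL}$, on which the original proof rests, therefore fails for $T/2<\tau<T$.
\end{example}

\begin{remark}
When every mode starts below its target, the original argument has a factor $2$ to spare, and keeping it gives convergence by time $T/2$. We claim no better rate in that regime.
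\end{remark}

\paragraph{Finite noise.}
By (ii), each mode of the expected flow traces the same curve as in the leading-order flow, at a relative speed between $\rho=e^{-1/\sigma^2}$ and $1$. The proof therefore carries over without taking $\sigma$ large.

\begin{corollary}[Expected flow at finite noise]\label{cor:finite}
For every $\sigma>0$, the expected flow (\ref{eq:erf}) satisfies $\cL_\tau\le\cL_0(1-\rho\tau/T)_+^4$. Moreover, let $\Theta$ be the solution of (\ref{eq:lead}) with the same initial value. With each flow read on its own clock $t$,
\[
\sup_{t\ge0}|\theta_i(t)-\Theta_i(t)|\le K_i\log\frac1\rho,\qquad
K_i=\frac{|\lambda_i-\theta_{i,0}|}{2}\sqrt{\max\Big(1,\frac{\lambda_i}{\theta_{i,0}}\Big)} .
\]
\end{corollary}
\noindent The proof is in Appendix~\ref{app:finite}. For Gaussian noise the right-hand side equals $K_i/\sigma^2$.

\paragraph{Heavy-tailed noise.}
\citet[Lemma~4.5 and Example~4.7]{jacobs2026} note that the linearization of the drift survives heavy tails. In our proof the noise law enters only through $\kappa$ and $\rho$, so the bounds above survive too.

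\begin{example}
Let $\xi_i=\sigma\sqrt{\cL}\,Z_i$ with $Z_i$ standard Cauchy, and put $z_i=(\lambda_i-\theta_i)/(\sigma\sqrt{\cL})$. Then $z_i^2\le2/\sigma^2$ and
\[
\E\big[\Sign(\lambda_i-\theta_i+\xi_i)\big]=\frac{2z_i}{\pi}\int_0^1\frac{dv}{1+z_i^2v^2}.
\]
Hence (ii) holds with $\kappa=2/(\pi\sigma)$ and $\rho\le w_i\le1$, where now $\rho=(1+2/\sigma^2)^{-1}$ and the relative error is at most $2/\sigma^2$. Parts (iii) and (iv) and Corollary~\ref{cor:finite} follow with these values of $\kappa$ and $\rho$.
\end{example}

\section{Discussion and conclusion}

The explicit trajectories of the smoothened spectral flow and its finite-time convergence are two consequences of the equation $y''=\lambda y/4$. The original proof is already elementary. The simplification consists in merging its two dynamical arguments into one, and this also removes the need for increasing singular values.

Like the theorem it reproves, our result concerns the expected flow of an aligned two-layer network under diagonal noise. We do not analyze the fluctuations of the discrete algorithm, nor the separate results of \citet{jacobs2026} on depth and implicit regularization. At greater depth the equation for the factors is no longer quadratic, so our linearization does not apply there.

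\appendix

\section{Proof of the smoothened spectral flow}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $a_i=\lambda_i-\theta_i$ for the residuals.

\medskip\noindent\textbf{Step 1: the drift.}
At a point of the form (\ref{eq:aligned}) we have $-g=P\diag(a_i+\xi_i)Q^\top$, and so
\[
-\Sign(gV^\top)=PS,\qquad-\Sign(U^\top g)=SQ^\top,\qquad S=\diag\big(\Sign(r_i)\Sign(a_i+\xi_i)\big).
\]
For every realization of the noise, a step thus preserves (\ref{eq:aligned}) and replaces $D$ by $D+\eta S$. Hence $dr_i/d\tau=\frac12\E[S_{ii}]$. Multiplying by $2r_i$ gives the first equality in (\ref{eq:erf}).

Put $x_i=a_i/\sqrt{2\sigma^2\cL}$. The variable $\xi_i/\sqrt{2\sigma^2\cL}$ has density $e^{-v^2}/\sqrt\pi$, and its two tails beyond $\pm x_i$ cancel in the expected sign. Therefore
\[
\E\big[\Sign(a_i+\xi_i)\big]=\frac1{\sqrt\pi}\int_{-x_i}^{x_i}e^{-v^2}dv=\erf(x_i)=\frac{\kappa\,a_i}{\sqrt{\cL}}\,w_i,
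\qquad w_i=\int_0^1e^{-x_i^2v^2}dv .
\]
Since $a_i^2\le2\cL$, we have $x_i^2\le\sigma^{-2}$, and so $1-\sigma^{-2}\le e^{-1/\sigma^2}\le w_i\le1$. Dividing (\ref{eq:erf}) by $dt/d\tau=\kappa/\sqrt{\cL}$ completes (i) and (ii).

\medskip\noindent\textbf{Step 2: the linear equation.}
On the clock $\tau$, the flow (\ref{eq:lead}) has a smooth vector field on $\Omega$. Take its maximal solution in $\Omega$, defined for $0\le\tau<\tau_*$. Fix a mode, drop its index, and let primes denote $d/dt$. With $r=\sqrt\theta$, the flow gives $r'=a/2$ and $a'=-ra$. Set $y=\exp\big(\frac12\int_0^tr\big)$. Then
\[
y'=\tfrac12\,r\,y,\qquad y''=\tfrac14(a+r^2)\,y=\tfrac14\lambda\,y,\qquad (ay^2)'=(-ra+ra)\,y^2=0 .
\]
As $y>0$ and $\lambda\ge0$, the function $y$ is convex, with $y(0)=1$ and $y'(0)=\sqrt{\theta_0}/2\ge m/2$. Thus
\begin{equation}\label{eq:key}
\sqrt{\theta}=\frac{2y'}{y},\qquad a=\frac{a_0}{y^2},\qquad y\ge1+\frac{mt}{2}.
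\end{equation}
If $0<\theta_0<\lambda$, the solution of $y''=\lambda y/4$ with these initial values is $y=\cosh(\sqrt\lambda\,t/2+\beta)/\cosh\beta$, where $\beta=\artanh\sqrt{\theta_0/\lambda}$. The first identity in (\ref{eq:key}) is then (iii).

\medskip\noindent\textbf{Step 3: the original clock.}
Let $u=(1+mt/2)^{-1}$. By (\ref{eq:key}), every mode has $|a_i|\le|a_{i,0}|\,u^2$. Hence
\[
\cL\le\cL_0\,u^4\qquad\text{and}\qquad
\frac{du}{d\tau}=-\frac m2\,u^2\,\frac{\kappa}{\sqrt{\cL}}\le-\frac{C}{2\sqrt{\cL_0}}=-\frac1T .
\]
Integrating gives $0<u\le1-\tau/T$. So $\tau_*\le T$, and $\cL_\tau\le\cL_0(1-\tau/T)^4$ for $\tau<\tau_*$.

Finally, $t\to\infty$ as $\tau\uparrow\tau_*$. Otherwise each $y_i$ and $y_i'$ would have a finite positive limit, and by (\ref{eq:key}) the solution would converge to a point of $\Omega$, contradicting maximality. Thus $u\to0$ and $\cL\to0$, and the flow is at rest from $\tau_*$ on. This proves the first inequality in (iv). The second holds because $(\sqrt{\cL_0}-C\tau/2)_+^2=\cL_0(1-\tau/T)_+^2$.
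\end{proof}

\begin{remark}[Degenerate initializations]\label{rem:degenerate}
If $\cL_0=0$, nothing moves. Suppose instead that some $\theta_{j,0}=0$. Step~1 does not use positivity, so (i) and (ii) are unchanged. The proof of (iii) involves only the mode in question. Also $C=0$, so the bound of Jacobs and Burkholz reads $\cL_\tau\le\cL_0$. This holds because no $\theta_i$ ever moves away from $\lambda_i$.
\end{remark}

\section{Finite noise and the noise model}\label{app:finite}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
Take the maximal solution of (\ref{eq:erf}) in $\Omega$, and give mode $i$ the clock $s_i(t)=\int_0^tw_i$. It is strictly increasing and lies in $[\rho t,t]$. As a function of $s_i$, the mode solves $d\theta_i/ds_i=\sqrt{\theta_i}\,(\lambda_i-\theta_i)$. Step~2 therefore gives
\[
\theta_i(t)=\Theta_i(s_i),\qquad a_i=\frac{a_{i,0}}{y_i(s_i)^2},\qquad y_i(s_i)\ge1+\frac{\rho mt}{2}.
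\]
Step~3 now applies with $\rho m$ in place of $m$. It yields the loss bound and shows that $t$ ranges over $[0,\infty)$.

By (\ref{eq:key}), $\Theta_i$ stays between $\theta_{i,0}$ and $\lambda_i$. By convexity, $y_i(s)^2\ge(1+s\sqrt{\theta_{i,0}}/2)^2\ge2s\sqrt{\theta_{i,0}}$. Hence for $s>0$,
\[
|\Theta_i'(s)|=\frac{\sqrt{\Theta_i(s)}\,|a_{i,0}|}{y_i(s)^2}\le\frac{K_i}{s}.
\]
Integrating over $[s_i,t]\subseteq[\rho t,t]$ gives $|\theta_i(t)-\Theta_i(t)|\le K_i\log(1/\rho)$.
\end{proof}

\begin{remark}[The noise cannot be dense]\label{rem:dense}
Jacobs and Burkholz call their noise diagonal and isotropic, and their proof adds one scalar $\xi_i$ to each mode. Section~\ref{sec:prelim} spells this out. Formula (\ref{eq:erf}) would be false for noise with $d^2$ independent Gaussian entries when $d\ge2$.

To see this, take $P=Q=I$, with $D$ and $C_{yx}$ positive multiples of the identity and common residual $a\ne0$. Let $Z$ be a standard Gaussian matrix and $\varepsilon=a/(\sigma\sqrt{\cL})$. By invariance under orthogonal conjugation, the mean update direction of each layer is $h(\varepsilon)I$, where $h(\varepsilon)=\frac1d\E[\tr\Sign(\varepsilon I+Z)]$. Formula (\ref{eq:erf}) for all large $\sigma$ would force $h'(0)=\sqrt{2/\pi}$. However, $\Sign(Z)$ is Haar orthogonal, so $\E[(\tr\Sign(Z))^2]=1$. Differentiating the Gaussian density and applying Cauchy--Schwarz gives
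\[
h'(0)=\tfrac1d\,\E\big[\tr\Sign(Z)\,\tr Z\big]\le d^{-1/2}<\sqrt{2/\pi}.
\]
\end{remark}

\end{document}
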